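# Unsupervised Common Spatial Patterns by the Parallelogram Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Common spatial patterns (CSP) are the projections of two-class data with extreme ratio of class variances. Martín-Clemente, Olias, Cruces and Zarzoso showed that every local maximizer of the kurtosis is such a projection when the classes are zero-mean Gaussians with different covariances, and determined which extreme is reached. We give a short, self-contained proof of their theorem. After completing a square, it only averages two inequalities, and it uses no derivatives. Repeated eigenvalues and singular covariances are allowed. The same proof covers zero-mean elliptic classes with a common characteristic generator and finite fourth moments.**

***Index Terms*—Common spatial patterns, kurtosis, parallelogram law.**

## I. Introduction

Common spatial patterns (CSP) are a standard means of extracting features from the electroencephalogram in brain-computer interfaces [1], [2]. Given recordings from two mental states, the method seeks spatial filters whose output is strong in one state and weak in the other. Its usual implementation estimates one covariance matrix per state, and so needs labels.

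Martín-Clemente, Olias, Cruces and Zarzoso [3, Theorem 1] found that the labels can be dispensed with. For two zero-mean Gaussian classes with different covariances, each local maximizer of the kurtosis of the pooled data is a global maximizer or minimizer of the CSP criterion. They extended this to elliptic classes with a common generator and finite fourth moments. An analogue for the L1-norm appears in [4], and the use of kurtosis for classes with different means is studied in [5].

The proof in [3, Appendix A] is the only complete one we know of. It solves the Lagrange equations, evaluates the Hessian of the Lagrangian on a tangent plane, and examines three types of generalized eigenvector. A further family of stationary points is handled by the Cauchy-Schwarz inequality. Closer to our argument is the informal explanation in [3, Sec. III], which writes the kurtosis as a function of the CSP criterion. We owe the idea of reducing to a single scalar to that explanation. To turn it into a proof, one must establish where that function is monotone, exclude directions of equal class variances, and show that local extrema of the CSP criterion are global. The last fact is a known property of Rayleigh quotients (see, e.g., [6]), but we shall not invoke it.

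Here, completing a square removes the first task, and a single inequality settles the other two together. The inequality comes from comparing a local maximizer $\boldsymbol a$ with its two neighbors $\boldsymbol a\pm\boldsymbol v$. No stationary point is computed and no matrix is diagonalized. The theorem belongs to [3] and the tools are classical; our contribution is the shorter route.

Section II sets the notation. Section III treats Gaussian classes and states the theorem, and Section IV passes to elliptic classes. Examples and conclusions follow in Sections V and VI. Appendix A contains the proof. Appendix B, on which that proof does not depend, applies the same idea to the minimizers.

## II. Common Spatial Patterns

Let the random vector $X\in\mathbb R^p$ be drawn from class $\mathcal C_k$ with probability $\pi_k>0$, $k=1,2$, where $\pi_1+\pi_2=1$. Throughout, the classes have zero means and covariance matrices $\boldsymbol\Sigma_1\ne\boldsymbol\Sigma_2$, and all moments are population moments. The class variances and the total variance of $Y=\boldsymbol a^\mathsf TX$ are

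$$\sigma_k^2=\boldsymbol a^\mathsf T\boldsymbol\Sigma_k\boldsymbol a,\qquad S(\boldsymbol a)=\pi_1\sigma_1^2+\pi_2\sigma_2^2. \tag{1}$$

We work on the open set $\Omega=\{\boldsymbol a:S(\boldsymbol a)>0\}$, which excludes only the projections that vanish almost surely. The CSP directions are the global maximizers and minimizers on $\Omega$ of

$$R(\boldsymbol a)=\sigma_1^2/\sigma_2^2, \tag{2}$$

with $R=+\infty$ when $\sigma_2^2=0$. Extrema are not required to be strict. All our criteria are invariant to rescaling $\boldsymbol a$, so imposing $\|\boldsymbol a\|=1$ or $S(\boldsymbol a)=1$ would not alter their locally optimal directions.

In the usual setting $\boldsymbol\Sigma_2$ is positive definite. Then $\Omega=\mathbb R^p\setminus\{\mathbf 0\}$, and there is a basis of generalized eigenvectors,

$$\boldsymbol\Sigma_1\boldsymbol a_i=\lambda_i\boldsymbol\Sigma_2\boldsymbol a_i,\qquad \boldsymbol a_i^\mathsf T\boldsymbol\Sigma_2\boldsymbol a_j=\delta_{ij},\qquad \lambda_1\geqslant\dots\geqslant\lambda_p. \tag{3}$$

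Since $R(\sum_i c_i\boldsymbol a_i)=\sum_i\lambda_ic_i^2/\sum_ic_i^2$, the CSP directions are the eigenvectors belonging to $\lambda_1=R(\boldsymbol a_1)$ and $\lambda_p=R(\boldsymbol a_p)$. This familiar description serves only to name the solutions and is not used in the Appendices.

## III. Kurtosis as a Squared CSP Criterion

Suppose that both classes are Gaussian, so that $\mathrm E\{Y^4\mid\mathcal C_k\}=3\sigma_k^4$. The kurtosis of $Y$, whose definition involves no labels, is then

$$\kappa_Y(\boldsymbol a):=\frac{\mathrm E\{Y^4\}}{\mathrm E\{Y^2\}^2}=3\,\frac{\pi_1\sigma_1^4+\pi_2\sigma_2^4}{S(\boldsymbol a)^2}. \tag{4}$$

Introduce the difference of the class variances and its normalized version,

$$D(\boldsymbol a)=\boldsymbol a^\mathsf T(\boldsymbol\Sigma_1-\boldsymbol\Sigma_2)\boldsymbol a,\qquad q(\boldsymbol a)=\frac{D(\boldsymbol a)}{S(\boldsymbol a)}. \tag{5}$$

Because $\pi_1+\pi_2=1$, we have $\sigma_1^2/S=1+\pi_2q$ and $\sigma_2^2/S=1-\pi_1q$. Substitution into (2) and (4) gives

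$$R=\frac{1+\pi_2q}{1-\pi_1q},\qquad \kappa_Y=3\left(1+\pi_1\pi_2\,q^2\right). \tag{6}$$

In the fraction, the numerator increases with $q$, the denominator decreases, and both are nonnegative. Thus *$R$ is a strictly increasing function of $q$, equal to $1$ at $q=0$, while $\kappa_Y$ is a strictly increasing function of $|q|$.*

Both ingredients of (6) have precedents. For equal priors, $q$ is twice the difference-over-sum form of the CSP objective in [2]. The second identity is an instance of the classical fact that the excess kurtosis of a Gaussian scale mixture is three times the squared coefficient of variation of its random variance.

Appendix A derives from (6) the following form of [3, Theorem 1].

*Theorem 1:* Let the classes be zero-mean Gaussians with positive priors and $\boldsymbol\Sigma_1\neq\boldsymbol\Sigma_2$. A vector $\boldsymbol a\in\Omega$ is a local maximizer of $\kappa_Y$ if and only if either

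1. $\boldsymbol a$ is a global maximizer of $R$ and $R(\boldsymbol a)>1$, or
2. $\boldsymbol a$ is a global minimizer of $R$ and $R(\boldsymbol a)<1$.

In [3] the eigenvalues in (3) are taken to be distinct. Theorem 1 then says that, up to scale, the local maximizers of the kurtosis are exactly $\boldsymbol a_1$ when $R(\boldsymbol a_1)>1$ and $\boldsymbol a_p$ when $R(\boldsymbol a_p)<1$, which is the original statement. At least one of these conditions holds, for otherwise every $\lambda_i$ would equal $1$ and the covariances would coincide. By (6), the global maximum is attained at whichever of $\boldsymbol a_1,\boldsymbol a_p$ has the larger $|q|$.

A local condition has a global consequence here because every quadratic form $Q$ obeys the parallelogram law

$$\tfrac12\left[Q(\boldsymbol a+\boldsymbol v)+Q(\boldsymbol a-\boldsymbol v)\right]=Q(\boldsymbol a)+Q(\boldsymbol v). \tag{7}$$

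In each class, the filters $\boldsymbol a\pm\boldsymbol v$ deliver on average the power of $\boldsymbol a$ plus the power of $\boldsymbol v$. Comparing $\boldsymbol a$ with these two neighbors therefore compares it with $\boldsymbol v$, which can point in any direction however short it is.

The calculations in [3] also describe the minimizers, although these are not part of the theorem there. Appendix B recovers them from (7) as well.

*Proposition 1:* Under the assumptions of Theorem 1, $\boldsymbol a\in\Omega$ is a local minimizer of $\kappa_Y$ if and only if $R(\boldsymbol a)=1$, or $\boldsymbol a$ globally minimizes $R$ with $R(\boldsymbol a)>1$, or $\boldsymbol a$ globally maximizes $R$ with $R(\boldsymbol a)<1$. All these points are global minimizers of $\kappa_Y$.

## IV. Extension to Elliptic Classes

Now let class $\mathcal C_k$ have finite fourth moments and characteristic function $\phi(-\frac12\boldsymbol a^\mathsf T\boldsymbol M_k\boldsymbol a)$, where $\boldsymbol M_k$ is nonnegative definite and the generator $\phi$ is common to both classes. This is the model of [3, Sec. IV]. We keep the assumptions of Section II.

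Given $\mathcal C_k$, the projection $Y$ has characteristic function $t\mapsto\phi(-\frac12t^2\boldsymbol a^\mathsf T\boldsymbol M_k\boldsymbol a)$. It is therefore distributed as $(\boldsymbol a^\mathsf T\boldsymbol M_k\boldsymbol a)^{1/2}W$, where $W$ is a fixed scalar variable with characteristic function $\phi(-t^2/2)$. As the covariances are not both zero, $W$ is a rescaled nondegenerate projection of one of the classes, and its kurtosis $\kappa_W$ is finite and positive. Hence $\mathrm E\{Y^4\mid\mathcal C_k\}=\kappa_W\sigma_k^4$, and the second identity in (6) becomes

$$\kappa_Y=\kappa_W\left(1+\pi_1\pi_2\,q^2\right). \tag{8}$$

This is again strictly increasing in $|q|$, which is all that the Appendices use about $\kappa_Y$. Theorem 1 and Proposition 1 thus hold for these elliptic classes too.

## V. Illustrative Examples

Take equiprobable Gaussian classes with $\boldsymbol\Sigma_1=\mathrm{diag}(2,1)$ and the three choices of $\boldsymbol\Sigma_2$ simulated in [3, Sec. V-A]. In each case $\boldsymbol a_1$ and $\boldsymbol a_2$ lie along the first and second coordinate axes. The outcome can be read from the range of $q$, given exactly in Table I.

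**TABLE I.** Local Maximizers of the Kurtosis

| Case | $\boldsymbol\Sigma_2$ | $[q(\boldsymbol a_2),\,q(\boldsymbol a_1)]$ | Local maximizers |
|---|---|---|---|
| 1 | $\mathrm{diag}(0.5,\,2)$ | $[-2/3,\ 6/5]$ | $\boldsymbol a_1$ and $\boldsymbol a_2$ |
| 2 | $\mathrm{diag}(0.2,\,0.8)$ | $[2/9,\ 18/11]$ | $\boldsymbol a_1$ |
| 3 | $\mathrm{diag}(2.5,\,10)$ | $[-18/11,\ -2/9]$ | $\boldsymbol a_2$ |

In case 1, (6) gives $\kappa_Y(\boldsymbol a_1)=102/25$ and $\kappa_Y(\boldsymbol a_2)=10/3$. A local maximum of the kurtosis need not be global, even though it is always a global extremum of $R$.

For a repeated eigenvalue, take $\boldsymbol\Sigma_1=\mathrm{diag}(4,4,1)$ and $\boldsymbol\Sigma_2=\boldsymbol I$. The local maximizers are the nonzero vectors in the plane of the first two axes. The third axis minimizes $R$, but with value $1$, and it is not a local maximizer of the kurtosis. The strict inequalities in Theorem 1 therefore cannot be relaxed.

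## VI. Conclusions

For two zero-mean classes with different covariances, either Gaussian or elliptic as in Section IV, the kurtosis increases with the square of a ratio of quadratic forms. This identity and the parallelogram law suffice to prove the unsupervised CSP theorem of [3].

## Appendix A: Proof of Theorem 1

By (6), we must show that $\boldsymbol a$ is a local maximizer of $|q|$ exactly when $q(\boldsymbol a)$ is a positive global maximum or a negative global minimum of $q$. Exchanging the classes replaces $q$ with $-q$, so we may assume that $m:=q(\boldsymbol a)\geqslant0$.

*Sufficiency:* If $m$ is a positive global maximum of $q$, then $0<q\leqslant m$ near $\boldsymbol a$ by continuity. So $\boldsymbol a$ is a local maximizer of $|q|$.

*Necessity:* If $\boldsymbol a$ is a local maximizer of $|q|$, then $|D(\boldsymbol a\pm\boldsymbol v)|\leqslant mS(\boldsymbol a\pm\boldsymbol v)$ for all sufficiently small $\boldsymbol v\in\mathbb R^p$. Average these two inequalities. The triangle inequality and (7) give

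$$|D(\boldsymbol a)+D(\boldsymbol v)|\leqslant mS(\boldsymbol a)+mS(\boldsymbol v), \tag{9}$$

where $D(\boldsymbol a)=mS(\boldsymbol a)$. If $m$ were zero, (9) would make the quadratic form $D$ vanish near the origin, hence everywhere, contradicting $\boldsymbol\Sigma_1\ne\boldsymbol\Sigma_2$. So $m>0$. Dropping the absolute value in (9) and canceling $D(\boldsymbol a)=mS(\boldsymbol a)$ leaves $D(\boldsymbol v)\leqslant mS(\boldsymbol v)$ for small $\boldsymbol v$, hence for all $\boldsymbol v$ by homogeneity. That is, $q\leqslant m$ throughout $\Omega$. ∎

## Appendix B: Proof of Proposition 1

By (6), the three listed cases say that $q(\boldsymbol a)$ is zero, a positive global minimum of $q$, or a negative global maximum of $q$. In each case $\boldsymbol a$ globally minimizes $|q|$, and hence $\kappa_Y$.

Conversely, let $\boldsymbol a$ be a local minimizer of $|q|$ with $m:=q(\boldsymbol a)\ne0$. As before, we may assume that $m>0$. Then $q$ is positive near $\boldsymbol a$, so $D(\boldsymbol a\pm\boldsymbol v)\geqslant mS(\boldsymbol a\pm\boldsymbol v)$ for small $\boldsymbol v$. Averaging by (7) and canceling $D(\boldsymbol a)=mS(\boldsymbol a)$ gives $D(\boldsymbol v)\geqslant mS(\boldsymbol v)$. By homogeneity, $q\geqslant m$ throughout $\Omega$. ∎
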